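# Worst-Case Performance of the Marginal Productivity Index Policy for Admission Control and Routing to Parallel Queues with Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider admission control and routing of a Bernoulli stream to any number of heterogeneous geometric servers with infinite buffers and convex holding costs. Queue lengths are reported with queue-dependent delays. Performance is measured by the time-average net reward, that is, the cost saved relative to rejecting every job. If the controller knows which jobs it has sent, we prove that the marginal productivity index (MPI) policy earns at least $(3-\ln 2)/4>0.576$ of the optimum, whatever the delays. If it knows only its past gate settings and the delays are at most one period, as in Jacko and Niño-Mora (2008), the policy earns at least $1/2$ of the optimum. The first constant cannot be raised above $1-1/e<0.633$. Under long delays the policy can lock the queues into a common cycle and reject about $1/e$ of the jobs, while a fixed schedule admits almost all of them at negligible cost. The first guarantee follows from a theorem on the unmodified Whittle index policy for a class of restless bandits that recover while resting.

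**Keywords:** admission control, routing, delayed information, restless bandits, marginal productivity index, performance guarantee

## 1 Introduction

Jacko and Niño-Mora (2008) computed the MPI of a queue observed with a one-period delay. They proposed to send each job to the queue of lowest index, provided that this index is below the rejection cost. They left open how close this policy comes to the optimum, and whether the approach remains useful under longer delays. This paper addresses both questions through worst-case bounds that depend neither on the number of queues nor on their parameters.

### 1.1 Model Description

There are $N$ queues with infinite buffers. In period $t$ a job arrives if $\xi(t)=1$, which has probability $\lambda\in(0,1]$. Server $n$ can complete a job if $D_n(t)=1$, which has probability $\mu_n\in(0,1)$. All these Bernoulli variables are independent.

The controller opens at most one gate per period, and a job that finds all gates shut is rejected. We write $u_n(t)=1$ if gate $n$ is open and $u_n(t)=0$ otherwise. With $e_n(t):=u_n(t)\xi(t)$, the queue lengths satisfy
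$$X_n(t+1)=\big(X_n(t)+e_n(t)-D_n(t)\big)^+ .$$

Queue $n$ has a delay $d_n\ge0$. At time $t$ the controller knows its own past actions and the lengths of queue $n$ up to time $t-d_n$. We distinguish two information structures.

- With **tracked arrivals**, the controller also knows the past values of $e_n$, that is, which jobs it has sent.
- With **untracked arrivals**, it does not. For $d_n=1$ this is the infinite-buffer model of Jacko and Niño-Mora (2008).

The two structures are equivalent if $\lambda=1$, and for any queue with $d_n=0$.

### 1.2 Performance Objective

A rejection costs $\nu>0$. Queue $n$ costs $c_n(X_n(t))$ per period, where $c_n$ is convex, nondecreasing and not identically zero, with $c_n(0)=0$. The *net reward* of a policy $\pi$ is
$$R^\pi:=\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t<T}\sum_n\big[\nu e_n(t)-c_n(X_n(t))\big],$$
and $R^*$ denotes its supremum over policies. The time-average sum of holding and rejection costs is $\lambda\nu-R^\pi$, so the two criteria have the same optimal policies.

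### 1.3 Index Policies

The *augmented state* of a queue consists of its last reported length and what the controller knows about its input since then. Its MPI $\nu_n(s)$ is the rejection cost at which opening and shutting the gate are equally good in augmented state $s$, when the queue is operated in isolation. The *MPI policy* opens the gate of a queue of lowest index if that index is below $\nu$, and otherwise opens none. Ties are broken by any fixed function of the augmented states.

The construction goes back to Whittle (1988); see Niño-Mora (2023) for a review. Its usual justification is asymptotic optimality for many bandits, under a global attractor assumption (Weber and Weiss, 1990; Verloop, 2016).

For queues with delay, Kuri and Kumar (1995) solved the routing problem with two identical queues and a one-period delay. Altman and Stidham (1995) and Kuri and Kumar (1997) obtained threshold results for a single queue with arbitrary delay. Chadaga and Modiano (2026) derived indices for dispatching with partial queue information. We know of no previous worst-case guarantee for the MPI policy in the present model.

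The closest approximation results concern bandits whose relevant history is erased when they are engaged. Guha, Munagala and Shi (2010) obtained a factor $1/2$ for monotone bandits, using a modification of Whittle's policy. Kleinberg and Immorlica (2018) gave approximation algorithms for recharging bandits. Basu et al. (2019) proved a factor $1-1/e$ for the greedy rule in blocking bandits. Sending a job to a queue erases nothing: its future depends on all the jobs still outstanding.

### 1.4 Contributions

(i) We prove the guarantee $(3-\ln2)/4$ for the unmodified index policy in a class of *recovering* restless bandits (Theorem 1).

(ii) We show that a queue with tracked arrivals belongs to this class for every delay. We also prove the guarantee $1/2$ for untracked arrivals and delays of at most one period (Theorem 2).

(iii) We show that no guarantee above $1-1/e$ holds for all delays, and that the ratio of the policy's cost to the optimal cost is unbounded (Theorem 3).

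The factor $1/2$ uses the balanced price of Guha, Munagala and Shi (2010). To go beyond it, we bound how much of a bandit's recovery can fall in periods when competition is weak.

## 2 MDP Formulations

This section concerns one queue, so we drop the subscript $n$ where possible. With untracked arrivals we take $d=1$.

### 2.1 Admission Control Problem with Delay

The augmented state is $s=(X(t-d),e(t-d),\dots,e(t-1))$ with tracked arrivals, and $s=(X(t-1),u(t-1))$ with untracked arrivals. The all-zero state is denoted by $\varnothing$. Let $P^0$ and $P^1$ be the transition kernels for a shut and an open gate, and let $\bar c(s):=\mathbb E[c(X(t))\mid s]$.

Let $V^v_\beta$ be the optimal $\beta$-discounted net reward when each admitted job earns $v\in\mathbb R$. It satisfies
$$V^v_\beta=-\bar c+\beta P^0V^v_\beta+(\Delta^v_\beta)^+,\qquad \Delta^v_\beta:=\lambda v+\beta(P^1-P^0)V^v_\beta. \tag{1}$$

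**Lemma 1.** *Fix $v$. As $\beta\to1$,*
$$V^v_\beta(s)=\frac{g^v}{1-\beta}+H^v(s)+o(1),$$
*where $g^v\ge0$ does not depend on $s$ and $H^v(s)\le H^v(\varnothing)$. The limit $\Delta^v:=\lim_{\beta\to1}\Delta^v_\beta$ is negative outside a finite set of states.*

The proof is in subsection A.1.

A time-average MPI is any $\nu(s)\in[0,\infty]$ such that $\Delta^v(s)\le0$ for $v\le\nu(s)$ and $\Delta^v(s)\ge0$ for $v\ge\nu(s)$. The appendix shows that $\Delta^v_\beta(s)$ is strictly increasing and $\lambda$-Lipschitz in $v$. Hence every limit point of the discounted index as $\beta\to1$ qualifies. Our results hold for any choice.

### 2.2 Charging Holding Costs on Admission

Let $\Gamma(s)$ be the expected total holding cost if the gate stays shut forever. Then $\Gamma=\bar c+P^0\Gamma$ and $\Gamma(s)=\mathbb E[\sum_{j\le X(t)}c(j)/\mu\mid s]$. Define the reward of opening the gate by
$$r(s):=\lambda\nu-(P^1-P^0)\Gamma(s)=\lambda\nu-\lambda\,\mathbb E\Big[c(X(t))+\tfrac{1-\mu}{\mu}\,c(X(t)+1)\,\Big|\,s\Big]. \tag{2}$$

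For a *price* $p\ge0$ per opening, put $v=\nu-p/\lambda$ and write $g(p):=g^v$, $h_p:=H^v+\Gamma$ and $\Delta_p:=\Delta^v$. Letting $\beta\to1$ in (1) gives
$$g(p)+h_p=P^0h_p+\Delta_p^+,\qquad \Delta_p=r-p+(P^1-P^0)h_p. \tag{3}$$
The *recovery rate* is the relative value gained by one period of rest,
$$\rho_p:=P^0h_p-h_p=g(p)-\Delta_p^+. \tag{4}$$

For $N$ bandits of which at most $M$ can be engaged, put
$$G(p):=\sum_n g_n(p),\qquad U:=\inf_{p\ge0}\,\{Mp+G(p)\}. \tag{5}$$
This is Whittle's relaxation bound. In the routing problem $M=1$.

**Proposition 1.** *We have $R^*\le U$. Under the MPI policy the joint augmented state is a finite Markov chain, and the net reward equals the time average of $\sum_nu_nr_n$.*

*Proof.* Since $\sum_nu_n\le1$, the discounted net reward of any policy is at most $p/(1-\beta)+\sum_nV^v_{n,\beta}(s_n)$. For a sequence bounded above, the lower Cesàro limit is at most the lower Abel limit. Thus $R^*\le p+G(p)$ for every $p\ge0$.

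The MPI policy opens a gate only where $\Delta_0\ge0$, which is a finite set of states by Lemma 1. So only finitely many joint states are reachable from any initial state. The two ways of counting expected rewards differ by the increments of $\sum_n\Gamma_n$, which is bounded on these states. □

## 3 Restless Bandit Indexation

Consider now any restless bandit with countably many states and finitely supported kernels $P^0$ (rest) and $P^1$ (engage). It earns $r(s)$ when engaged and nothing when resting. Suppose that a solution of (3) is given for every $p\ge0$.

**Definition 1.** The bandit is *recovering* if its states carry a partial order $\preceq$, with least element $\varnothing$ and finitely many states below each state, such that the following hold.

- **(R1)** A resting bandit moves from $s$ to a state $\preceq s$, and reaches $\varnothing$ almost surely. If $f$ is nondecreasing, then $P^0f$ is nondecreasing and $P^0f\le P^1f$.
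- **(R2)** $\Delta_p(s)$ is nonincreasing in $s$.
- **(R3)** $\Delta_p(s)$ and $\rho_p(s)$ are nonincreasing in $p$, and $p+\Delta_p(s)$ is nondecreasing in $p$.
- **(R4)** $r(s)>0$ in only finitely many states.

A *bid* in state $s$ is a number $b(s)$ such that either $b(s)>0$ and $\Delta_{b(s)}(s)=0$, or $b(s)=0$ and $\Delta_0(s)\le0$. It is the positive part of Whittle's index. The *index policy* engages the $M$ bandits with the highest bids, omitting those whose bid is zero. For a queue, $b(s)=\lambda(\nu-\nu(s))^+$, and the index policy with $M=1$ is the MPI policy.

**Lemma 2.** *For a recovering bandit:*

*(i) $g$ is nonincreasing, $\rho_p$ is nondecreasing in $s$, and $0=\rho_p(\varnothing)\le\rho_p\le g(p)$;*

*(ii) $h_p(\varnothing)-h_p(s)=\sum_{t\ge0}(P^0)^t\rho_p(s)$;*

*(iii) $r\ge p+\Delta_p$; in particular, $r(s)\ge b(s)$ whenever $b(s)>0$.*

*Proof.* The state $\varnothing$ is absorbing under $P^0$. So $\rho_p(\varnothing)=0$ and $g(p)=\Delta_p(\varnothing)^+$, and (i) follows from (R2) and (R3). Summing (4) along a resting trajectory gives (ii). By (i), (ii) and (R1), $h_p$ is nonincreasing. Hence $P^1h_p\le P^0h_p$, and (3) gives (iii). □

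### 3.1 Exploiting Special Structure

The following two propositions are proved in the appendix.

**Proposition 2.** *With tracked arrivals, a queue with any delay is a recovering bandit.*

**Proposition 3.** *With untracked arrivals and $d=1$, we have $\rho_p\ge0$. Moreover, $\Delta_p$ is nonincreasing in $p$, and $p+\Delta_p$ is nondecreasing in $p$.*

The second conclusion is weaker for a reason. With untracked arrivals, a resting queue can turn out to be more congested than it seemed, so (R1) fails for the congestion order.

## 4 Results

**Theorem 1.** *For any $N$ recovering bandits with independent transitions and any $1\le M\le N$, the time-average reward of the index policy is at least $\frac{3-\ln2}{4}\,U$, from every initial state.*

**Theorem 2.** *In the model of subsection 1.1, from every initial state:*

*(i) with tracked arrivals and arbitrary delays, $R^{\rm MPI}\ge\frac{3-\ln2}{4}R^*$;*

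*(ii) with untracked arrivals and all $d_n\le1$, $R^{\rm MPI}\ge\frac12R^*$.*

**Theorem 3.** *For every $\delta>0$ there is an instance with $\lambda=\nu=1$, a common service probability and a common delay, in which, from every initial state:*

*(i) the MPI policy admits at most a fraction $1-1/e+\delta$ of the jobs;*

*(ii) a periodic schedule that ignores all reports has net reward at least $1-\delta$.*

In this instance the MPI policy has time-average cost at least $1/e-\delta$, while the optimal cost is at most $\delta$. No guarantee on the ratio of costs is therefore possible.

Subsections 4.1–4.4 prove Theorem 1. By (R1), (R4) and Lemma 2(iii), the joint state $\mathbf S_t$ is a finite Markov chain under the index policy. It suffices to bound the average reward $R$ on each recurrent class. We thus take $\mathbf S_t$ to be irreducible and stationary, with kernel $\mathbf P$ and natural filtration $\mathcal F_t$. Since $R\ge0$, we may assume $U>0$.

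### 4.1 A Bound from a Fixed Price

Let $x$ be the $M$-th largest current bid. Engaged bandits bid at least $x$, and resting bandits bid at most $x$. If $x>0$, exactly $M$ bandits are engaged. Put
$$z:=\min\{1,Mx/U\},\qquad Y^p_n:=u_n(p+\Delta_{n,p})+\rho_{n,p}.$$

By (3) and (4), the expected one-period change of $h_{n,p}$ is $\rho_{n,p}+u_n(\Delta_{n,p}-r_n+p)$. Its stationary mean is zero, so for every $p\ge0$,
$$R=\mathbb E\sum_nu_nr_n=\mathbb E\sum_nY_n^p. \tag{6}$$

**Lemma 3.** *If $\theta\in[0,1]$ and $p=\theta U/M$, then $\sum_nY^p_n\ge U(1-|z-\theta|)$ in every joint state.*

*Proof.* A resting bandit has $\Delta_{p\vee x}\le0$. By (R3),
$$Y^p=\rho_p\ge\rho_{p\vee x}=g(p\vee x).$$
An engaged bandit has $\Delta_{p\wedge x}\ge0$, so $p+\Delta_p\ge p\wedge x$ by (R3). Hence
$$Y^p=p+\min\{\Delta_p,0\}+g(p)\ge (p\wedge x)+g(p). \tag{7}$$
Summing gives $\sum_nY_n^p\ge M(p\wedge x)+G(p\vee x)$. By (5), $G(y)\ge(U-My)^+$ for all $y\ge0$. The sum is therefore at least $U\big((\theta\wedge z)+1-(\theta\vee z)\big)$. □

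The policy can thus fall short of $U$ only through fluctuations of $x$. With $\theta=1/2$, Lemma 3 already gives $R\ge U/2$. The next two subsections provide a second bound, which improves as the fluctuations grow.

### 4.2 A Maximal Inequality

Let $f$ be a function of the joint state with $0\le f\le1$ and $\mathbb Ef=1/2$. For $w\in[1/2,1]$ define
$$\Phi(\mathbf s,w):=\sup_\tau\ \mathbb E_{\mathbf s}\sum_{t<\tau}\big(f(\mathbf S_t)-w\big),$$
where $\tau\ge0$ ranges over bounded stopping times. This optimal stopping value satisfies
$$\Phi=\max\{0,\ f-w+\mathbf P\Phi\}. \tag{8}$$

The function $\Phi$ is bounded. Indeed, $f-1/2=\psi-\mathbf P\psi$ for some $\psi$, and optional stopping gives $\Phi\le\max\psi-\min\psi$. In the variable $w$, it is convex, nonincreasing and lower semicontinuous, and it vanishes at $w=1$. We can therefore define
$$m(\mathbf s):=\min\{w\in[1/2,1]:\Phi(\mathbf s,w)=0\}.$$
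This is an undiscounted Gittins index of the joint chain with reward $f$ (Gittins, 1979). The next proof follows Garsia's (1965) proof of the maximal ergodic theorem.

**Lemma 4.** *We have $f\le m\le1$ and $\mathbb E[m-f]\le\frac12\ln2$.*

*Proof.* By (8), $\Phi\ge f-w$, so $m\ge f$.

Fix $w$ and let $A:=\{m>w\}=\{\Phi(\cdot,w)>0\}$. By (8) and stationarity,
$$\mathbb E\Phi=\mathbb E[(f-w)\mathbf 1_A]+\mathbb E[\mathbf 1_A\mathbf P\Phi]\le\tfrac12-w\,\mathbb P(A)+\mathbb E\Phi .$$
Thus $\mathbb P(m>w)\le1/(2w)$. Integrating over $[1/2,1]$ gives $\mathbb Em\le\frac12+\frac12\ln2$. □

### 4.3 The Timing of Recovery

A bandit recovers fastest just after it has been engaged, and it cannot postpone its recovery to selected periods. The next lemma makes this quantitative.

**Lemma 5.** *For each bandit $n$, $\ \mathbb E[Y_n^0f]\le\mathbb E[u_nr_nm]$.*

*Proof.* Drop the subscript $n$, and let $S_t$ be the bandit's state. Write $f_t=f(\mathbf S_t)$ and $m_t=m(\mathbf S_t)$. An engaged bandit has $\Delta_0\ge0$. So $Y^0_t=g(0)$ if $u_t=1$, and $Y^0_t=\rho_0(S_t)$ otherwise. We decompose $Y^0$ into its level sets.

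*Step 1: one level.* Fix $y\in(0,g(0))$ and put $a_t:=\mathbf 1\{Y^0_t>y\}$. Let $K(s)$ be the expected number of periods in which $\rho_0>y$ if the bandit rests forever from $s$.

By (R1) and Lemma 2(i), $K$ is finite and nondecreasing. It vanishes where $\rho_0\le y$, and it satisfies $K=1+P^0K$ elsewhere. Define
$$J_t:=u_t\,(1+P^1K-K)(S_t),\qquad L_t:=K(S_t)+J_t .$$
We have $J_t\ge0$, because $K\le1+P^0K\le1+P^1K$.

Consider in turn the cases $u_t=1$; $u_t=0$ and $a_t=1$; and $a_t=0$. In each case,
$$L_t>0\iff a_t=1,\qquad \mathbb E[K(S_{t+1})\mid\mathcal F_t]=L_t-a_t. \tag{9}$$
In particular, $K(S_{t+1})>0$ implies $a_t=1$ almost surely.

*Step 2: a running average of $m$.* Put $w_{-1}:=1$. If $L_t>0$, define $w_t$ by
$$w_tL_t=w_{t-1}K(S_t)+m_tJ_t. \tag{10}$$
If $L_t=0$, put $w_t:=w_{t-1}$; equation (10) still holds. Then $w_t\in[1/2,1]$, and (9) and (10) give
$$\mathbb E[w_tK(S_{t+1})\mid\mathcal F_t]=w_{t-1}K(S_t)+m_tJ_t-w_ta_t .$$
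Summing over $t$,
$$\sum_{t<T}\mathbb E[w_ta_t]=\sum_{t<T}\mathbb E[m_tJ_t]+O(1). \tag{11}$$

*Step 3: comparison with $f$.* Let $t\ge1$ and suppose $a_t=1$. By (10), the convexity of $\Phi$ and $\Phi(\mathbf S_t,m_t)=0$,
$$\Phi(\mathbf S_t,w_t)\le\frac{K(S_t)}{L_t}\,\Phi(\mathbf S_t,w_{t-1})\le a_{t-1}\Phi(\mathbf S_t,w_{t-1}).$$
Combining this with (8) yields
$$a_t(f_t-w_t)\le a_{t-1}\Phi(\mathbf S_t,w_{t-1})-\mathbb E\big[a_t\Phi(\mathbf S_{t+1},w_t)\mid\mathcal F_t\big].$$
This inequality also holds when $a_t=0$. The expectations of its right-hand side telescope, so $\sum_{t<T}\mathbb E[a_t(f_t-w_t)]$ is bounded above. With (11) and stationarity we obtain
$$\mathbb E[a_0f_0]\le\mathbb E[m_0J_0]. \tag{12}$$

*Step 4: integration over levels.* Integrate over $y\in(0,g(0))$. We have $\int a_0\,dy=Y^0_0$. By Lemma 2(ii), $\int K(s)\,dy=h_0(\varnothing)-h_0(s)$. Hence
$$\int J_0\,dy=u_0\,\big(g(0)+h_0-P^1h_0\big)(S_0)=u_0\,r(S_0),$$
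where the last equality is (3) in a state with $\Delta_0\ge0$. The integral of (12) is the claimed inequality. □

### 4.4 Proof of Theorem 1

Let $\theta$ be a median of $z$. Take $f=1$ on $\{z<\theta\}$ and $f=0$ on $\{z>\theta\}$. On $\{z=\theta\}$, choose a constant value in $[0,1]$ such that $\mathbb Ef=1/2$. Then
$$\kappa:=\mathbb E|z-\theta|=\mathbb E[(z-\theta)(1-2f)]=\mathbb E[z(1-2f)].$$
By (6) and Lemma 3,
$$R/U\ge1-\kappa. \tag{13}$$

For the second bound, write
$$R=\mathbb E\Big[m\sum_nu_nr_n\Big]+\mathbb E\Big[(1-m)\sum_nu_nr_n\Big].$$
By Lemma 5, and Lemma 3 at price zero, the first term is at least $U\,\mathbb E[(1-z)f]$. By Lemma 2(iii), $\sum_nu_nr_n\ge Mx\ge Uz$, so the second term is at least $U\,\mathbb E[z(1-m)]$. Using Lemma 4 and $z\le1$,
$$R/U\ge\tfrac12+\mathbb E[z(1-2f)]-\mathbb E[z(m-f)]\ge\tfrac12+\kappa-\tfrac12\ln2. \tag{14}$$
Adding (13) and (14) gives $R/U\ge(3-\ln2)/4$. □

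### 4.5 Proof of Theorem 2

Part (i) follows from Theorem 1 and Propositions 1 and 2.

For part (ii), $G$ is nonnegative and nonincreasing. It is also continuous, since $(1-\beta)V^v_\beta$ is $\lambda$-Lipschitz in $v$. Choose the balanced price $p$ with $p=G(p)$. Then $U\le2p$.

Identity (6) uses only (3). Inequality (7) uses only the properties in Proposition 3, which queues with $d_n=0$ also have by Proposition 2. Hence every $Y_n^p$ is nonnegative, and there are two cases.

- If $x\ge p$, then either $p=0$ or one gate is open, and (7) gives $\sum_nY_n^p\ge p$.
- If $x<p$, every shut queue has $\Delta_p\le0$ and thus $Y^p=g(p)$. An open queue has $Y^p\ge g(p)$ by (7). So $\sum_nY_n^p\ge G(p)=p$.

By (6) and Proposition 1, $R^{\rm MPI}\ge p\ge U/2\ge R^*/2$. □

### 4.6 Proof of Theorem 3

We choose in turn a large integer $J$, a large integer $T$, a small $\eta>0$ and a small $\varepsilon>0$. Implied constants may depend on everything except $\varepsilon$. Let
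$$N:=\lfloor(1-1/e)T\rfloor,\qquad d:=T,\qquad \mu:=1-\varepsilon,\qquad q_n:=T-n+1,$$
$$c_n(i):=\frac{n\eta\mu}{\varepsilon}\,i+\varepsilon^{-q_n-1/2}\,(i-1)^+ ,$$
with $(N+1)\eta<1$. Note that $q_n\ge2$. Call the input of queue $n$ *spaced* if successive jobs are at least $q_n$ periods apart. In Steps 1 and 2 we fix $n$ and write $q=q_n$.

*Step 1: spaced input is cheap.* Suppose that $X(t)\ge i\ge1$, that the queue was last empty at time $t-j$, and that its input has been spaced since. At most $\lceil j/q\rceil$ jobs arrived in these $j$ periods. So $D=0$ in at least $j-\lceil j/q\rceil+i$ of them, which has probability at most $2^j\varepsilon^{\,j-\lceil j/q\rceil+i}$.

Also $X(t)\le j$, and $X(t)\ge2$ requires $j>q$. The contribution of this $j$ to $\mathbb E\,c(X(t))$ is therefore at most
$$C_j:=j2^j\varepsilon^{\,j-\lceil j/q\rceil}\Big(n\eta+\mathbf 1\{j>q\}\,\varepsilon^{3/2-q}\Big).$$
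Here $C_1=2n\eta$ and $\sum_{j\ge2}C_j=O(\sqrt\varepsilon)$. Since $1/q<\mu$, the probability that an initial backlog has not yet cleared decays exponentially. Under spaced input, then,
$$\limsup_t\mathbb P(X(t)>0)=O(\varepsilon),\qquad \limsup_t\mathbb E\,c(X(t))\le2n\eta+O(\sqrt\varepsilon). \tag{15}$$

*Step 2: the bids.* Suppose a job was sent fewer than $q$ periods ago. It is still present with probability at least $\varepsilon^{q-1}$, so (2) gives $r\le1-\varepsilon^{-1/2}<0$. By Lemma 2(iii) the bid is zero. Thus the MPI policy produces spaced input.

The same holds for the discounted single-queue optimum at a fixed price $p\ge0$, once $\beta$ is close to 1. Indeed, $\Delta_p<0$ in the state with a single job sent $q-1$ periods ago. Every state with such a recent job lies above that one, and $\Delta^v_\beta$ is nonincreasing in the state (subsection A.2).

Call $s$ *ready* if the reported length is zero, the recorded input is spaced, and no job was sent fewer than $q$ periods ago. We claim that, for small $\varepsilon$, every ready state satisfies
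$$1-(n+\tfrac12)\eta<b(s)\le1-n\eta. \tag{16}$$

The upper bound follows from Lemma 2(iii) and $r(s)\le r(\varnothing)=1-n\eta$.

For the lower bound put $p:=1-(n+\frac12)\eta$ and $v:=1-p$. Sending one job whenever the state is $\varnothing$ shows that $g(p)\ge\eta/(2(d+1/\mu))$.

Starting from a ready $s$, imitate the discounted optimal policy of a fictitious queue started at $\varnothing$ (see subsection A.1). The resulting input is spaced, and the two queues agree once the real one is empty. Until then, its last empty time lies in $[-d,-q]$. Step 1 gives
$$H^v(\varnothing)-H^v(s)\le d\sum_{j\ge2}C_j=O(\sqrt\varepsilon).$$
By Lemma 1, $\rho_p(s)=(P^0H^v-H^v-\bar c)(s)\le H^v(\varnothing)-H^v(s)$. So $\Delta_p(s)^+=g(p)-\rho_p(s)>0$ for small $\varepsilon$. This proves (16).

*Step 3: the queues lock into a cycle.* After time $d$, in any period in which all reported lengths are zero, Step 2 shows that the MPI policy obeys the following rule. It serves the smallest $n$ that last received a job at least $q_n$ periods ago, and rejects the job if there is no such $n$.

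Under this rule queue 1 receives a job every $T$ periods. Number the periods modulo $T$ so that this happens at position 0. Suppose that queues $1,\dots,n-1$ have settled at positions $0,\dots,n-2$. If queue $n$ receives a job at position $j\ge n-1$, it becomes eligible again at position $j-n+1$ of the next cycle. It is then served at position $\max\{j-n+1,\,n-1\}$. So it settles at position $n-1$ within $T$ cycles.

By induction, the rule admits at most $NL/T+C$ jobs in any $L$ consecutive periods, where $C$ depends only on $T$. By (15), a late window of $L$ periods contains a nonzero report with probability $O(L\varepsilon)$. The MPI policy therefore admits at most a fraction $N/T+C/L+O(L\varepsilon)$ of the jobs. Taking $L=\lceil\varepsilon^{-1/2}\rceil$ proves (i).

*Step 4: a good schedule.* Divide the periods into $J$ lanes according to their residue modulo $J$. Put $y_0:=T$ and $y_{k+1}:=y_k-\lceil y_k/J\rceil$. For $k=0,\dots,J-2$, let lane $k$ serve in rotation the queues with $y_{k+1}<q_n\le y_k$. Each of them receives a job every $J\lceil y_k/J\rceil\ge q_n$ periods, so its input is spaced. The last lane is left unused.

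As $T\to\infty$, $y_{J-1}/T\to(1-1/J)^{J-1}>1/e$. So for large $T$ all the required queues exist. By (15), the schedule has net reward at least $1-1/J-2N^2\eta-O(\sqrt\varepsilon)$, which proves (ii). □

### 4.7 Further Remarks

Looking ahead is essential for Theorem 2. The myopic rule, which opens the gate with the largest positive $r_n$, has no positive guarantee. Take one queue with $d=\lambda=\nu=1$ and $c(i)$ proportional to $(i-1)^+$. Scale $c$ so that $r=\delta$, a small positive number, when $X(t-1)+e(t-1)=1$. The myopic rule never returns to $\varnothing$ and earns at most $\delta$. Sending jobs only in state $\varnothing$ earns $\mu/(1+\mu)$.

The loss in Theorem 3 differs from the herd effect of Mitzenmacher (2000), in which many jobs follow the same outdated report. Here the controller accounts for every job it has sent. The priorities themselves synchronize the queues, so that all are available together and later all unavailable together. As $\varepsilon\to0$, the instance reduces to a blocking bandit, for which the greedy rule does attain $1-1/e$ (Basu et al., 2019).

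## 5 Conclusions

With tracked arrivals and arbitrary delays, the worst-case ratio of the MPI policy's net reward to the optimum lies between $(3-\ln2)/4$ and $1-1/e$. With untracked arrivals and delays of at most one period, it is at least $1/2$. We have not determined the exact constants.

The results assume admission control, infinite buffers and the time-average criterion. They do not cover untracked arrivals with delays above one period.

## References

Altman, E. and Nain, P. (1992). Closed-loop control with delayed information. *Performance Evaluation Review*, 20(1):193–204.

Altman, E. and Stidham, S. (1995). Optimality of monotonic policies for two-action Markovian decision processes, with applications to control of queues with delayed information. *Queueing Systems*, 21:267–291.

Basu, S., Sen, R., Sanghavi, S. and Shakkottai, S. (2019). Blocking bandits. *Advances in Neural Information Processing Systems*, 32.

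Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726.

Chadaga, S. and Modiano, E. (2026). Load balancing with partial queue information: Threshold optimality and indexability. arXiv:2609.28219.

Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14:381–382.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41:148–177.

Guha, S., Munagala, K. and Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), Article 3.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research*, 10:543–556.

Jacko, P. and Niño-Mora, J. (2008). Marginal productivity index policies for problems of admission control and routing to parallel queues with delay. Working Paper 08-72, Universidad Carlos III de Madrid.

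Kleinberg, R. and Immorlica, N. (2018). Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, 309–319.

Kuri, J. and Kumar, A. (1995). Optimal control of arrivals to queues with delayed queue length information. *IEEE Transactions on Automatic Control*, 40(8):1444–1450.

Kuri, J. and Kumar, A. (1997). On the optimal control of arrivals to a single queue with arbitrary feedback delay. *Queueing Systems*, 27:1–16.

Mitzenmacher, M. (2000). How useful is old information? *IEEE Transactions on Parallel and Distributed Systems*, 11(1):6–20.

Niño-Mora, J. (2023). Markovian restless bandits and index policies: A review. *Mathematics*, 11(7):1639. Also arXiv:2601.13045.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321.

Verloop, I. M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26:1947–1995.

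Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298.

Zipkin, P. (2008). On the structure of lost-sales inventory models. *Operations Research*, 56:937–944.

## A Admission Control Problem with Delay: Structural Analysis

### A.1 Preliminaries and Proof of Lemma 1

Suppose the controller is also told, at time $t$, the arrival and service indicators of all periods before $t-d$. Given the augmented state, these say nothing about the present or the future, so the optimal value is unchanged. With this information the controller can run a fictitious copy of the queue, driven by the same indicators, and imitate the copy's optimal actions. If the real queue starts no longer than the copy, it remains no longer.

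*Proof of Lemma 1.* Imitation gives $V^v_\beta(s)\le V^v_\beta(\varnothing)$. Also $0\le V^v_\beta(\varnothing)\le\lambda v^+/(1-\beta)$. Keeping the gate shut until the state is $\varnothing$ takes finite expected time and costs at most $\Gamma(s)$. So $V^v_\beta(\varnothing)-V^v_\beta(s)$ stays bounded as $\beta\to1$.

There are $i_0$ and $\gamma>0$ such that $c(i+1)-c(i)\ge\gamma$ for all $i\ge i_0$. If the reported length exceeds $i_0+d+k$, an additional job adds at least $\gamma$ to the cost in each of the next $k$ periods. By imitation,
$$\Delta^v_\beta\le\lambda\big(v-\gamma(\beta+\dots+\beta^k)\big).$$
For large $k$ and $\beta$ close to 1, the right-hand side is below a negative constant. This proves the last assertion of the lemma.

It also shows that we may restrict openings to a fixed finite set of states. Then $V^v_\beta(s)$ is the value of a finite MDP, and so it has the stated expansion (Blackwell, 1962). The bounds in the first paragraph give the remaining claims. □

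### A.2 Proof of Proposition 2

We use the lattice method of Topkis (1978) in cumulative coordinates. The corresponding convexity property appears in Hajek (1985) for open-loop admission, and in Zipkin (2008) for lost-sales inventories with lead times.

*The order.* Let $A(t)$ and $B(t)$ count the admissions and the departures before period $t$. Then
$$X(t)=A(t)-B(t),\qquad B(t+1)=\min\{B(t)+D(t),\,A(t+1)\}. \tag{17}$$
Represent the augmented state at time 0 by the integer vector
$$\omega=\big(B(-d),A(-d),\dots,A(0)\big),$$
which is determined up to adding a constant to all coordinates. These vectors form a lattice under coordinatewise minimum and maximum. Put $s\preceq s'$ if $\omega\ge\omega'$ when both have the same last coordinate. Then $\varnothing$ is least, and finitely many states lie below each state.

For a given $D(-d)$, let $\omega^e$ be the next vector when $e\in\{0,1\}$ jobs are admitted, and let $s^e$ be the corresponding state. By (17), $\omega^e$ is nondecreasing in $\omega$, and $\omega\le\omega^0\le\omega^1\le\omega^0+1$. Hence $s^0\preceq s$ and $s^0\preceq s^1$. Since
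$$P^0f(s)=\mathbb Ef(s^0),\qquad (P^1-P^0)f(s)=\lambda\,\mathbb E[f(s^1)-f(s^0)],$$
property (R1) follows. Property (R4) follows from (2), because $c(i)\to\infty$. By imitation, $V^v_\beta$ is nonincreasing in $s$.

*A lattice inequality.* Put $W^v(\omega):=V^v_\beta(s)+vA(0)$. We claim that, for $v\le v'$,
$$W^v(\omega)+W^{v'}(\omega')\le W^v(\omega\wedge\omega')+W^{v'}(\omega\vee\omega'). \tag{18}$$

In addition to the information of subsection A.1, reveal $\xi(t)$ before the decision at time $t$. This does not change the value, since the gate is irrelevant when no job arrives. A policy is then a process $A$ with increments in $\{0,\xi(t)\}$, adapted to a filtration that does not depend on the policy.

Let $A$ and $A'$ be optimal for $(\omega,v)$ and $(\omega',v')$, driven by the same indicators. Then $A\wedge A'$ and $A\vee A'$ are policies starting from $\omega\wedge\omega'$ and $\omega\vee\omega'$. By (17), the first has departures $B\wedge B'$, and the second has departures at least $B\vee B'$.

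At every time, the two numbers $(A\wedge A')-(B\wedge B')$ and $(A\vee A')-(B\vee B')$ lie between $X$ and $X'$, and their sum is $X+X'$. As $c$ is convex and nondecreasing, the two new policies together have no larger holding cost than the old ones.

The admission reward plus $vA(0)$ equals $v\,\ell(A)$, where $\ell(A):=(1-\beta)\sum_{t\ge0}\beta^tA(t+1)$. Passing to the new policies changes the total of these terms by $(v'-v)\big(\ell(A\vee A')-\ell(A')\big)\ge0$. This proves (18).

*Property (R2).* Let $s\preceq\tilde s$, represented by $\omega\ge\tilde\omega$ with equal last coordinates. Then $\omega^0\wedge\tilde\omega^1=\tilde\omega^0$. Also $\omega^0\vee\tilde\omega^1\le\omega^1$, with equal last coordinates. By (18) with $v=v'$ and the monotonicity of $V^v_\beta$,
$$V^v_\beta(s^0)-V^v_\beta(s^1)\le V^v_\beta(\tilde s^0)-V^v_\beta(\tilde s^1).$$
So $\Delta^v_\beta$ is nonincreasing in $s$, and so is its limit.

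*Property (R3).* Let $v<v'$ and $F:=V^{v'}_\beta-V^v_\beta$. By (18), $W^{v'}-W^v$ is nondecreasing in $\omega$. Hence $F$ is nonincreasing in $s$. Applying the same monotonicity to $\omega^1\ge\omega^0$ gives
$$0\le F(s^0)-F(s^1)\le v'-v.$$
Consequently,
$$\lambda(1-\beta)(v'-v)\le\Delta^{v'}_\beta-\Delta^v_\beta\le\lambda(v'-v).$$
Letting $\beta\to1$ and recalling $p=\lambda(\nu-v)$ gives the two assertions about $\Delta_p$.

Finally, $\rho_p=P^0H^v-H^v-\bar c$. Raising $v$ to $v'$ changes this by $\lim_{\beta\to1}(P^0F-F)$, which is nonnegative because $s^0\preceq s$. So $\rho_p$ is nonincreasing in $p$. □

### A.3 Proof of Proposition 3

Order the states $(i,u)$ by $2i+u$. For a stationary policy, let $\varphi(s)$ be the expected discounted number of openings from state $s$. We use two known results, restated in our notation.

- For every $v$, some discounted optimal policy opens the gate exactly on an initial segment of this order (Altman and Nain, 1992, Theorem 3.1; see also Theorem 2 of Jacko and Niño-Mora, 2008).
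- Under a policy that opens on a finite initial segment, $1+\beta\varphi(j,1)>\beta\varphi(j,0)$ for every $j$ (Jacko and Niño-Mora, 2008, Propositions A2 and A3, applied with a buffer too large to be reached).

Under such a policy, $\varphi$ is nonincreasing. To see this, let $\alpha:=\sup_{s\preceq s'}\big(\varphi(s')-\varphi(s)\big)\ge0$. Take $s\preceq s'$, with actions $u\ge u'$. Their next reported lengths can be coupled so that $j\le j'$. By the second result,
$$\varphi(s)=u+\beta\,\mathbb E\varphi(j,u)\ge u'+\beta\,\mathbb E\varphi(j,u')\ge\varphi(s')-\beta\alpha .$$
Hence $\alpha\le\beta\alpha$, and so $\alpha=0$.

For $v$ in a bounded interval and $\beta$ close to 1, only finitely many initial segments occur, by subsection A.1. Thus $\Delta^v_\beta(s)$ is continuous and piecewise linear in $v$, with slopes
$$\lambda\,\mathbb E\big[1+\beta\varphi(j,1)-\beta\varphi(j,0)\big]\in(0,\lambda].$$
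Letting $\beta\to1$ gives the two assertions about $\Delta_p$.

It remains to prove $\rho_p\ge0$. Let $\Gamma_\beta$ be the discounted holding cost when the gate stays shut forever. Then $V^v_\beta+\Gamma_\beta$ is the value of a problem without holding costs, in which a job admitted at true length $i$ earns
$$v-\sum_{t\ge1}\beta^t\,\mathbb E\big[c((i+1-Z_t)^+)-c((i-Z_t)^+)\big],$$
where $Z_t$ is binomial with parameters $t$ and $\mu$. By convexity, this reward is nonincreasing in $i$.

After resting in period 0, the controller knows $X(0)$, and $X(1)\le X(0)$. From period 1 on, let it imitate an optimally controlled copy that runs one period behind. The copy starts in augmented state $s$ with true length $X(0)$, and it is driven by the real indicators of periods $1,2,\dots$. Its reports can be computed when they are needed. It is never shorter than the real queue, so each real admission earns at least as much as the fictitious one. Therefore
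$$P^0(V^v_\beta+\Gamma_\beta)\ge V^v_\beta+\Gamma_\beta .$$
Letting $\beta\to1$ gives $P^0h_p\ge h_p$. □
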